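# Approximating a Human-Robot Task Allocation, Sequencing and Scheduling Problem within 3.36, and within 5/2 + o(1) as the Number of Operators Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of routing $k$ robots from one depot, under metric travel times, when each task needs one of $m$ human operators and the longest mission is to be minimized. For $m<k$, the known approximation ratios tend to $\frac72$ as $k$ grows, regardless of $m$. We give a deterministic polynomial-time algorithm whose ratio is at most $3.36$ for all $m$ and $k$, and at most $\frac52+O(2^{-m^{1/3}/3})$ uniformly in $k$. If $m\ge 24\lceil\log_2 4k\rceil^3$, its ratio is at most $\frac52-\frac1k$, a guarantee that previously required one operator per robot.

## I. Introduction

A team of $k$ robots leaves a depot to perform tasks at a set of targets. Each task occupies a robot and one of $m$ remote human operators for an uninterrupted period, so a robot may have to wait when all the operators are busy. A planner must choose the routes and the start times so that the last robot returns as early as possible. Hari, Nayak and Rathinam [1] call this the Task Allocation, Sequencing and Scheduling Problem (TASSP), and motivate it by inspection and surveillance missions.

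The TASSP contains two NP-hard problems. With zero processing times, it is the min-max multiple Traveling Salesman Problem (TSP). With zero travel times, it is makespan scheduling on parallel machines [2]. Richer models of operator workload have been treated by mathematical programming [3], [4]. Cai et al. [5] give an integer program and greedy methods for scheduling an operator when the task sequences are fixed.

For the min-max TSP, Frederickson, Hecht and Kim [6] obtain the ratio $\frac52-\frac1k$ by splitting a Christofides tour [7]. Apart from the gain of about $10^{-36}$ that follows from [8], we know of no better published ratio. Hari et al. [1] combine tour splitting with greedy scheduling. Their ratios are $\frac52-\frac1k$ for $m\ge k$, $\frac72-\frac5{2k}$ for $m=1$, and $\frac72-\frac1k$ for $k>m\ge2$. We know of no later improvement for the TASSP. When $m<k$, their analysis charges up to one full optimal cost for waiting, even if there are many operators.

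This article shows that the charge for waiting can be made to vanish as $m$ grows. We obtain the ratio
$$\tfrac52+\tfrac32e^{-m/15}+O\big((\log k)^3/k\big),$$
and the ratio $\frac52-\frac1k$ once $m\ge24\lceil\log_2 4k\rceil^3$. We also obtain $\min\{3.36,\ \frac72-\frac{m+4}{2k}\}$ for all $m<k$. This improves on [1] for every $k>m\ge2$, and for $m=1$ with $k\ge18$. In the remaining cases, the guarantees of [1] are retained but not improved.

There are two main ideas. The first is to insert short idle periods into the tour *before* splitting it, so that the robots request operators at different times. The second is to process tasks near the depot while other robots are traveling to or from distant targets.

Several ingredients come from earlier work. Tour splitting is from [6], and busy-period arguments go back to Graham [2]. The basic lower bounds and the device of halving processing times are from [1]. Averaging over rotations of a tour partition is due to Haimovich and Rinnooy Kan [9]. Our idle periods are related to the random delays of Leighton, Maggs and Rao [10], and we select them with an exponential potential in the spirit of Raghavan [11].

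## II. Problem Statement

There are $n$ targets, a depot $d$, $k\ge2$ robots and $m\ge1$ operators. Travel times $c(\cdot,\cdot)$ are nonnegative and symmetric, and obey the triangle inequality. The task at target $i$ has processing time $p_i\ge0$ and cannot be preempted. All data are rational, and the robots are listed in the input. Write
$$h_i=c(d,i),\qquad P=\sum_i p_i,\qquad \mu=P/m,\qquad x^+=\max\{x,0\}.$$

A *plan* partitions the targets into $k$ sequences, possibly empty, and specifies start times $\sigma_i$ such that
$$\sigma_j\ge\sigma_i+p_i+c(i,j)\quad\text{whenever $j$ directly follows $i$ in a sequence.}\tag{1}$$
A plan is a *feasible solution* if $\sigma_i\ge h_i$ for all $i$, and no instant lies in more than $m$ of the intervals $[\sigma_i,\sigma_i+p_i)$. Its cost is the largest mission time, which equals $\max_i(\sigma_i+p_i+h_i)$ by the triangle inequality. The TASSP asks for a feasible solution of minimum cost. This cost is denoted by $OPT$.

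## III. Algorithms for the TASSP

If $m\ge k$, we use the algorithm of [1]. In the descriptions below, assume $m<k$.

Compute a Christofides tour through the depot and the targets. Let $\ell$ be its length, and number the targets $1,\dots,n$ in tour order. Define
$$\Lambda=\max\Big\{\frac{2\ell/3+P}{k},\ \frac Pm,\ \max_i(2h_i+p_i)\Big\}.$$
Lemma 2 of [1] states that the optimal TSP length plus $P$ is at most $k\cdot OPT$. Hence the first term is at most $OPT$, and the other two clearly are. If $\Lambda=0$, the instance is trivial. Otherwise, we take $\Lambda$ as the unit of time unless stated otherwise. In this unit, or any larger one,
$$\ell+\tfrac32P\le\tfrac32k,\qquad \mu\le1,\qquad 2h_i+p_i\le1.\tag{2}$$

A *run* is a set of consecutive targets of the tour, with start times satisfying $s_{i+1}\ge s_i+p_i+c(i,i+1)$. The total slack in these inequalities is its *idle time*. A *layout* is a run containing all the targets, with $s_1=h_1$. Its *length* is $s_n+p_n+h_n$, which equals $\ell+P$ plus the idle time.

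We use two subroutines. The first converts a layout into a plan, and the second converts a plan into a feasible solution.

**Split$(\Theta)$.** For $\Theta>0$, the points $\frac12+\Theta,\dots,\frac12+(k-1)\Theta$ divide the real line into $k$ intervals. Each point belongs to the interval on its right. If $s_i+p_i/2$ lies in the $r$th interval, give task $i$ to robot $r$ and set $\sigma_i=s_i-(r-1)\Theta$. Each robot follows the tour order.

**Dispatch.** Maintain a *lag* $D$, initially zero. Take the tasks in nondecreasing order of $\sigma_j$, breaking ties consistently with the robots' sequences. For task $j$:

1. Replace $D$ by $\max\{D,h_j-\sigma_j\}$.
2. Increase $D$ by the least nonnegative amount for which some operator has finished all previously assigned tasks by time $\sigma_j+D$.
3. Start $j$ with that operator at time $S_j=\sigma_j+D$.

Our algorithm, *Stagger*, returns the cheapest solution found by the following three algorithms.

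**Algorithm 1.** Temporarily replace each $p_i$ by $(1-\frac1m)p_i$, keeping the values of $P$ and $\mu$. Apply Split to the layout with no idle time, using
$$\Theta=\frac{3k/2-P/2-\mu-1}{k}.$$
Keep the resulting sequences and restore the processing times. Schedule the sequences by the greedy rule of [1], under which a robot waits only while all the operators are busy.

**Algorithm 2.** Perform the following steps with each of the time units $(1+j/500)\Lambda$, for $j=0,\dots,1250$.

Set $x_1=h_1$ and $x_{i+1}=x_i+\frac32p_i+c(i,i+1)$. Given an offset $u\in[0,\frac32)$, the *slots* of task $i$ are the intervals
$$x_i+u+\tfrac32q+[0,\,p_i/2],\qquad q\in\mathbb Z.$$
Slot $q$ belongs to the robot $r$ with $r\equiv q\pmod k$. Let $\phi_i\in[-\frac12,1)$ be congruent to $x_i+u$ modulo $\frac32$. Choose a start time $\sigma_i$ in a slot, and define a *gain* $g_i$, as follows.

- Task $i$ is *early* if $h_i<\frac13$ and $h_i-\frac{p_i}2\le\phi_i<\frac13$. Set $\sigma_i=\max\{\phi_i,h_i\}$ and $g_i=\min\{p_i,\frac13-\sigma_i\}$.
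- Task $i$ is *late* if $\frac13\le\phi_i\le\frac23-h_i-p_i$. Set $\sigma_i=\phi_i+\frac32$ and $g_i=p_i$.
- Otherwise, task $i$ is *regular*. Let $\sigma_i$ be the first point of $[\frac13,\frac{11}6-\frac{p_i}2)$ that lies in a slot, and set $g_i=0$. Such a point exists because the gaps between slots are open intervals of length $\frac32-\frac{p_i}2$.

Choose $u$ to maximize $G(u)=\frac1m\sum_i g_i$. Give each task to the robot that owns its slot, and apply Dispatch.

**Algorithm 3.** Let $L=\lceil\log_2 4k\rceil$. Run the steps below with setting (A), and also with setting (B) if $m\ge24L^3$:
$$\begin{aligned}
\text{(A)}\quad&\varepsilon=\tfrac1{100}, &&\lambda=\min\{\tfrac12,\tfrac{6L}m\}, &&\Theta=\tfrac32+\tfrac{50\lambda L^2m}{k};\\
\text{(B)}\quad&\varepsilon=\tfrac14, &&\lambda=\tfrac1{5L^2}, &&\Theta=\tfrac32-\tfrac{1+\mu}k.
\end{aligned}$$
Put $z=1+\lambda$ and $\kappa=\lambda L/(2\varepsilon)$. For a run $X$, let $P(X)$ be its total processing time, and define
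$$N_X(t)=\big|\{(i,q):i\in X,\ q\in\mathbb Z,\ s_i\le t+q\Theta<s_i+p_i\}\big|,$$
$$\Psi(X)=\ln\Big(\frac1\Theta\int_0^\Theta z^{N_X(t)}\,dt\Big).$$
Thus $N_X$ is the demand for operators when time is read modulo $\Theta$. Translating $X$ in time does not change $\Psi(X)$.

1. Take the layout with no idle time. Partition it greedily, from left to right, into maximal runs in which the last task ends at most one time unit after the first task starts.
2. Perform $L$ rounds. In each round, pair the first run with the second, the third with the fourth, and so on, leaving at most one unpaired. Join each pair $X,Y$ into one run by translating $Y$ so that the idle time between them is $v$. Choose $v\in[0,\omega]$ to minimize $\Psi$ of the joined run, where
$$\omega=\min\{\Theta,\ \kappa(P(X)+P(Y))\}.$$
3. Translate the remaining run to make it a layout. Apply Split$(\Theta)$ and then Dispatch.

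Our main result is the following.

**Theorem 1.** *Stagger is deterministic and runs in polynomial time. With $L=\lceil\log_24k\rceil$, its approximation ratio is at most each of the following quantities, under the stated condition:*
$$\begin{array}{ll}
3.36 & \text{for all } m\ge1,\ k\ge2,\\[3pt]
\frac72-\frac{m+4}{2k} & \text{if } m<k,\\[3pt]
\frac52+\frac32e^{-m/15}+\frac{601L^3}{k} & \text{for all } m\ge1,\ k\ge2,\\[3pt]
\frac52-\frac1k & \text{if } m\ge\min\{k,24L^3\}.
\end{array}$$
*In particular, the ratio is at most $\frac52+O(2^{-m^{1/3}/3})$, where the implied constant is independent of $m$ and $k$.*

## IV. Proof of Theorem 1

For $m\ge k$, the claims follow from the ratio $\frac52-\frac1k$ proved in [1]. Assume $m<k$ throughout.

We first check the running time. In Algorithm 2, the periodic function $G$ is piecewise linear with $O(n)$ breakpoints. Each $g_i$ takes the larger value at its jumps, so $G$ attains its maximum at a breakpoint.

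In Algorithm 3, the integral defining $\Psi$ is continuous and piecewise linear in $v$. Its $O(n^2)$ breakpoints occur when task endpoints in $X$ and $Y$ coincide modulo $\Theta$. It suffices to compare the rational values of the integral at these points and at $0$ and $\omega$. All start times are integer combinations of $\Theta$, the travel times, the $p_i$ and the $\kappa p_i$, so their encoding lengths remain polynomial. The other steps are plainly polynomial.

The first two lemmas describe the subroutines.

**Lemma 1.** *If a layout has length at most $k\Theta+1$, then Split$(\Theta)$ produces a plan with $\sigma_i\ge h_i$ and $\sigma_i+p_i+h_i\le\Theta+1$ for every $i$.*

*Proof.* Each robot receives consecutive tasks, all translated by the same amount, so (1) holds. Let task $i$ belong to robot $r$.

If $r=1$, then $\sigma_i=s_i\ge h_i$ by the triangle inequality. If $r>1$, then $\sigma_i\ge\frac12-\frac{p_i}2\ge h_i$ by (2).

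If $r<k$, then $\sigma_i+p_i+h_i\le\frac12+\Theta+\frac{p_i}2+h_i\le\Theta+1$. If $r=k$, the triangle inequality gives $s_i+p_i+h_i\le k\Theta+1$, and we subtract $(k-1)\Theta$. ∎

If Step 2 of Dispatch raises the lag from $D$ to $D+\delta$ at task $j$, with $\delta>0$, call the interval $[\sigma_j+D,\sigma_j+D+\delta)$ a *stall*.

**Lemma 2.** *Dispatch produces a feasible solution. The stalls are disjoint, and throughout a stall each operator works on a single previously dispatched task.*

*Proof.* The lag never decreases, so $S_j-S_i\ge\sigma_j-\sigma_i\ge0$ whenever $i$ is dispatched before $j$. This preserves (1). Step 1 ensures $S_j\ge h_j$, and Step 2 prevents conflicts for an operator.

A stall at $j$ ends at $S_j$ and begins no earlier than any previous start time. Hence stalls are disjoint. By the minimality in Step 2, the last task assigned to each operator ends no earlier than $S_j$. That task is therefore in progress throughout the stall. ∎

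We now analyze the three algorithms in order.

**Lemma 3.** *Algorithm 1 has cost at most $(\frac72-\frac{m+4}{2k})\Lambda$.*

*Proof.* Since $k\ge m+1$ and $P\le m$, we have $\Theta>0$. By (2), the layout has length $\ell+P-\mu\le k\Theta+1$. Apply Lemma 1 with the reduced processing times. For each robot, the travel time plus $(1-\frac1m)$ times its original processing time is then at most $\Theta+1$.

Lemma 1 of [1] states that, under the greedy rule, a robot's mission time exceeds this sum by at most $\mu$. The cost is thus at most
$$\Theta+1+\mu=\frac52-\frac1k+\mu\Big(1-\frac{m+2}{2k}\Big)\le\frac72-\frac{m+4}{2k},$$
where we used $\mu\le1$ and $m+2\le2k$. ∎

The next lemma shows how the gains in Algorithm 2 shorten the mission.

**Lemma 4.** *For each time unit and each offset $u$, Algorithm 2 defines a plan. Dispatch converts this plan into a solution of cost at most $\max\{\frac{10}3,\ \frac52+\mu-G(u)\}$.*

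*Proof.* Consider a traveler who repeats the tour with period $\frac32k$, staying at each target $i$ for time $\frac32p_i$. This is possible by (2). Shift the traveler's timetable by $u+\frac32r$. Whenever $\sigma_i$ lies in a slot of robot $r$, the traveler is at target $i$ throughout $[\sigma_i,\sigma_i+p_i]$. By the triangle inequality, the tasks of robot $r$, in the order of these visits, satisfy (1).

Write $G(u)=G_E+G_F$, where $G_E$ comes from the early tasks and $G_F$ from the late tasks. Dispatch takes the early tasks first, then the regular tasks, and then the late tasks. Let $P_j$ be the total processing time of the tasks dispatched before $j$. We claim that
$$S_j-\sigma_j\le(\tfrac16-G_E)^++P_j/m.\tag{3}$$

If Step 1 has not raised the lag up to and including task $j$, then the lag is the total length of the stalls so far. Lemma 2 bounds this by $P_j/m$.

Otherwise, let $i$ be the last task, up to and including $j$, at which Step 1 raised the lag. The lag then became $D'=h_i-\sigma_i>0$. Task $i$ is therefore not early, so $\sigma_i\ge\frac13$ and $D'\le\frac12-\frac13=\frac16$. Every early task $e$ starts by time $\sigma_e+D'$. Since $h_i\ge\frac13+D'$, it receives at least $g_e$ units of processing by time $h_i$.

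All further increases of the lag, through task $j$, are stalls after time $h_i$. By Lemma 2, their total length is at most $(P_j-mG_E)/m$. This proves (3).

If $j$ is not late, then $P_j/m\le\mu-G_F$, and $\sigma_j+p_j+h_j\le\frac{11}6+\frac12=\frac73$ by (2). If $j$ is late, then $P_j/m\le\mu$ and $\sigma_j+p_j+h_j\le\frac{13}6$. Consequently, the cost is at most
$$\tfrac{13}6+\mu+(\tfrac16-G_E)^++(\tfrac16-G_F)^+.$$
The last two terms sum to at most $\max\{\frac16,\frac13-G(u)\}$, and $\mu\le1$. ∎

If $\mu$ is close to one and $OPT\le1$, an optimal solution must keep the operators busy near the beginning and the end of the mission. That work takes place near the depot, which forces a large average gain.

**Lemma 5.** *If $OPT\le1$ in the chosen time unit, then $\max_uG(u)\ge\frac4{27}-\frac49(1-\mu)$.*

*Proof.* Let $\psi(t)=(\frac13-t)^++(t-\frac23)^+$ on $[0,1]$. Then $0\le\psi\le\frac13$ and $\int_0^1\psi=\frac19$. Fix an optimal solution, and let $J_i$ be the integral of $\psi$ over the processing interval of task $i$. The operators have total idle time $m-P$ in $[0,1]$, so
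$$\sum_iJ_i\ge\frac m9-\frac{m-P}3.\tag{4}$$

Let $I_i=\int_0^{3/2}g_i\,du$. We show that $I_i\ge2J_i$, omitting the index $i$. The processing interval lies in $[h,1-h]$. If $h\ge\frac13$, then $J=0$ and there is nothing to prove.

Otherwise, put $\rho=\frac13-h$. Since $\psi$ is convex and symmetric about $\frac12$, we have $J\le\int_h^{h+p}\psi$. The ranges of $\phi$ for which the task is early or late are disjoint subsets of $[-\frac12,1)$. Integrating over them gives
$$I=\frac p2\min\{p,\rho\}+\int_0^\rho\min\{p,x\}\,dx+p(\rho-p)^+.$$

If $p\le\rho$, then $I=2p\rho-p^2$ and $J\le p\rho-p^2/2$, as required.

If $p>\rho$, then $I=(p\rho+\rho^2)/2$ and $2J\le\rho^2+w^2$, where $w=(h+p-\frac23)^+$. The inequality $2h+p\le1$ gives $w\le\rho$, and $h+p\le1$ gives $2w\le p-\rho$. Hence $2J\le\rho^2+\rho(p-\rho)/2=I$.

The average of $G$ is $\frac2{3m}\sum_iI_i\ge\frac4{3m}\sum_iJ_i$. Substituting (4) completes the proof. ∎

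**Lemma 6.** *Algorithm 2 finds a solution of cost at most $3.36\,OPT$.*

*Proof.* By Lemma 3, $\Lambda\le OPT\le\frac72\Lambda$. One of the time units tried therefore lies between $OPT$ and $1.002\,OPT$. In this unit, Lemmas 4 and 5 bound the cost by
$$\max\Big\{\frac{10}3,\ \frac52+\mu+\frac49(1-\mu)-\frac4{27}\Big\}\le\frac72-\frac4{27}=\frac{181}{54}.$$
Finally, $1.002\cdot\frac{181}{54}<3.36$. ∎

We turn to Algorithm 3 and return to the time unit $\Lambda$. Even a very short task can cause a long stall, because the tasks in progress cannot be interrupted. The next lemma accounts for this effect.

**Lemma 7.** *Consider a plan with $\sigma_i\ge h_i$ for all $i$. Let $N(t)$ count the intervals $[\sigma_i,\sigma_i+p_i)$ that contain $t$. For any $z>1$, the final lag of Dispatch is at most*
$$\frac1{z^m-1}\int_{\mathbb R}\big(z^{N(t)}-1\big)\,dt.$$

*Proof.* Step 1 never raises the lag. When the lag is $D$, associate with each dispatched task $i$ the possibly empty interval $[\sigma_i,S_i+p_i-D)$. Associate with every other task its planned interval $[\sigma_i,\sigma_i+p_i)$. Let $K(t)$ count the associated intervals that contain $t$, and consider the nonnegative potential $\int_{\mathbb R}(z^{K(t)}-1)\,dt$. Initially $K=N$, and Step 3 does not change any interval. It suffices to show that a stall of length $\delta$ lowers the potential by at least $\delta(z^m-1)$.

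Suppose the stall occurs at task $j$. By Lemma 2, just before the lag increases, $m$ dispatched tasks have associated intervals containing $[\sigma_j,\sigma_j+\delta)$. For $t\ge\sigma_j$, let $M(t)$ count how many of these $m$ intervals contain $t$.

The increase moves their right endpoints left by $\delta$, which replaces $M(t)$ by $M(t+\delta)\le M(t)$. At each such $t$, the other intervals multiply the resulting decrease $z^{M(t)}-z^{M(t+\delta)}$ by a factor of at least one. Shortening the other dispatched intervals can only lower the potential further. The decrease is thus at least
$$\int_{\sigma_j}^\infty\big(z^{M(t)}-z^{M(t+\delta)}\big)dt=\int_{\sigma_j}^{\sigma_j+\delta}\big(z^{M(t)}-1\big)dt=\delta(z^m-1).$$
∎

Next, we show that a short idle period makes $\Psi$ almost subadditive.

**Lemma 8.** *If $0<\omega\le\Theta$, then the run $Z$ obtained by joining $X$ and $Y$ in Algorithm 3 satisfies*
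$$\Psi(Z)\le\Psi(X)+\Psi(Y)+\Big(\frac\Theta\omega-1\Big)\Psi(X)\Psi(Y).$$

*Proof.* Place $Y$ after $X$ with no idle time between them. The functions $f_X=z^{N_X}-1$ and $f_Y=z^{N_Y}-1$ are nonnegative and $\Theta$-periodic. Their means are $\alpha=e^{\Psi(X)}-1$ and $\beta=e^{\Psi(Y)}-1$. With idle time $v$, the joined run has
$$e^\Psi=1+\alpha+\beta+\frac1\Theta\int_0^\Theta f_X(t)f_Y(t-v)\,dt.$$
The last term is nonnegative, and its integral over $v\in[0,\Theta]$ is $\Theta\alpha\beta$. For some $v\in[0,\omega]$, it is therefore at most $\Theta\alpha\beta/\omega$. It follows that
$$e^{\Psi(Z)}\le(1+\alpha)(1+\beta)\Big[1+\Big(\frac\Theta\omega-1\Big)\frac\alpha{1+\alpha}\cdot\frac\beta{1+\beta}\Big].$$
Take logarithms and use $\frac x{1+x}\le\ln(1+x)\le x$ for $x\ge0$. ∎

**Lemma 9.** *Suppose that $0<\varepsilon\le\frac14$, $\lambda>0$, $\Theta\ge1$, and*
$$\frac32k-\frac P2+\frac{\lambda L^2P}{2\varepsilon}\le k\Theta+1.\tag{5}$$
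*Suppose also that $\theta:=\ln(1+\lambda)-(1+\varepsilon)\lambda/\Theta$ is nonnegative. Then Algorithm 3 has cost at most $1+\Theta+\mu\Theta e^{-\theta m}$.*

*Proof.* Every task has length at most one, so Step 1 is well defined. By maximality, the $(j+2)$nd run starts more than one time unit after the $j$th. All start times lie in $[0,\frac32k]$, so there are at most $3k+2\le2^L$ runs. One run therefore remains after $L$ rounds.

Let $\gamma_j=1+\varepsilon j/L$. We claim that, after $j$ rounds, every run $X$ satisfies
$$\Psi(X)\le\gamma_j\lambda P(X)/\Theta.\tag{6}$$
An initial run spans at most $1\le\Theta$ time units. Hence $N_X\le1$ and $e^{\Psi(X)}=1+\lambda P(X)/\Theta$, which proves (6) for $j=0$.

Suppose $X$ and $Y$ are joined in round $j+1$, and put $Q=P(X)+P(Y)$. If $Q=0$, the joined run has $\Psi=0$. If $\omega=\Theta$, the product term in Lemma 8 vanishes. Otherwise $\omega=\kappa Q>0$. Since $P(X)P(Y)\le Q^2/4$ and $\gamma_j^2\le2$, the product term is at most
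$$\frac\Theta{\kappa Q}\cdot\frac{\gamma_j^2\lambda^2Q^2}{4\Theta^2}\le\frac\varepsilon L\cdot\frac{\lambda Q}\Theta.$$
In each case, the joined run satisfies (6) with $\gamma_{j+1}$. So does an unpaired run, and the claim follows.

Each round adds at most $\kappa P$ idle time. By (2) and (5), the final layout $Z$ has length at most $\ell+P+L\kappa P\le k\Theta+1$. By Lemmas 1 and 2, the cost is at most $1+\Theta+D$, where $D$ is the final lag.

Split translates each task by a multiple of $\Theta$. The function $N$ of Lemma 7 therefore satisfies $\sum_{q\in\mathbb Z}N(t+q\Theta)=N_Z(t)$. Since $x\mapsto z^x-1$ is superadditive for $x\ge0$,
$$\int_{\mathbb R}(z^{N(t)}-1)\,dt\le\int_0^\Theta(z^{N_Z(t)}-1)\,dt=\Theta\,(e^{\Psi(Z)}-1).$$
Put $b=(1+\varepsilon)\lambda m/\Theta$. Then $\Psi(Z)\le\mu b$ by (6), and $e^b\le z^m$ because $\theta\ge0$. Lemma 7, convexity of the exponential, and $\mu\le1$ now give
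$$D\le\Theta\,\frac{e^{\mu b}-1}{z^m-1}\le\mu\Theta\,\frac{e^b-1}{z^m-1}\le\mu\Theta\,\frac{e^b}{z^m}=\mu\Theta e^{-\theta m}.$$
∎

It remains to substitute the parameters. The term $-P/2$ in (5) is available because the Christofides factor applies only to travel. In setting (B), this term pays for all the idle time and all the stalls.

**Lemma 10.** *With setting (A), Algorithm 3 has cost at most $(\frac52+\frac32e^{-m/15}+\frac{601L^3}k)\Lambda$. If $m\ge24L^3$, then with setting (B) it has cost at most $(\frac52-\frac1k)\Lambda$.*

*Proof.* In setting (A), inequality (5) follows from $P\le m$. Since $\lambda m\le6L$, we have $\frac32\le\Theta\le\frac32+300L^3/k$. By concavity, $\ln(1+\lambda)\ge2\lambda\ln\frac32$ for $\lambda\le\frac12$. Therefore
$$\theta\ge\Big(2\ln\frac32-\frac{101}{150}\Big)\lambda\ge\frac{2\lambda}{15}.$$
Thus $\theta m\ge\min\{\frac m{15},\frac{4L}5\}$, and $e^{-\theta m}\le e^{-m/15}+\frac1{4k}$. Lemma 9 bounds the cost by
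$$\frac52+\frac32e^{-\theta m}+\frac{600L^3}k\le\frac52+\frac32e^{-m/15}+\frac{601L^3}k.$$

In setting (B), we have $k>m\ge24L^3\ge648$. Hence $1.49\le\Theta\le\frac32$, $L\ge12$ and $\lambda\le\frac1{720}$. The left side of (5) is $\frac32k-\frac P{10}$ and the right side is $\frac32k-\frac Pm$, so (5) holds. Moreover,
$$\theta\ge\lambda\Big(1-\frac\lambda2-\frac{1.25}{1.49}\Big)\ge0.15\,\lambda.$$
Thus $\theta m\ge0.72L\ge L\ln2$, and $\Theta e^{-\theta m}\le\frac1k$. Lemma 9 bounds the cost by
$$1+\frac32-\frac{1+\mu}k+\frac\mu k=\frac52-\frac1k.$$
∎

Since $\Lambda\le OPT$, Lemmas 3, 6 and 10 give the four bounds in Theorem 1.

For its last assertion, the fourth bound suffices unless $m<24L^3$. In that case, $L>(m/24)^{1/3}$. Since $k>2^{L-3}$ and $24^{1/3}<3$, we have $L^3/k=O(2^{-m^{1/3}/3})$. The third bound then gives the assertion. This completes the proof of Theorem 1. ∎

## V. Comparison of the Guarantees

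We report no simulations. Table I compares the proved ratios, rounded upward. Its first three rows are team sizes used in the experiments of [1].

**Table I. Worst-case guarantees**

| $m$ | $k$ | Hari et al. [1] | Theorem 1 |
|---|---|---|---|
| 2 | 3 | 3.167 | 2.5 |
| 3 | 4 | 3.25 | 2.625 |
| 4 | 5 | 3.3 | 2.7 |
| 1 | 100 | 3.475 | 3.36 |
| 2 | $k\to\infty$ | 3.5 | 3.36 |
| 30 | $k\to\infty$ | 3.5 | 2.704 |
| 100 | $k\to\infty$ | 3.5 | 2.502 |

The constants in Algorithm 3 are large, and its guarantees are mainly of asymptotic interest. For example, the range $24L^3\le m<k$ is nonempty only for $k>192{,}000$. For small teams, the improvements come from Algorithms 1 and 2.

## VI. Conclusions

The metric TASSP admits a deterministic $3.36$-approximation for all team sizes, and the guarantee approaches $\frac52$ as the number of operators grows, uniformly in the number of robots. A polylogarithmic number of operators suffices for the tour-splitting ratio $\frac52-\frac1k$. For every $m$, the TASSP contains the min-max TSP, so a limiting ratio below $\frac52$ would give the same improvement for that problem. Whether the ratio $\frac52$ can be attained for a small fixed number of operators, in particular for $m=1$, is left open.

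## References

[1] S. K. K. Hari, A. Nayak and S. Rathinam, "An approximation algorithm for a task allocation, sequencing and scheduling problem involving a human-robot team," *IEEE Robotics and Automation Letters*, 2020. Statements and lemma numbers refer to arXiv:1907.01692.

[2] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM Journal on Applied Mathematics*, vol. 17, pp. 416–429, 1969.

[3] C. C. Murray and W. Park, "Incorporating human factor considerations in unmanned aerial vehicle routing," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, vol. 43, pp. 860–874, 2013.

[4] J. R. Peters, A. Surana and F. Bullo, "Robust scheduling and routing for collaborative human/unmanned aerial vehicle surveillance missions," *Journal of Aerospace Information Systems*, vol. 15, pp. 585–603, 2018.

[5] Y. Cai, A. Dahiya, N. Wilde and S. L. Smith, "Scheduling operator assistance for shared autonomy in multi-robot teams," *IEEE Conference on Decision and Control*, 2022. arXiv:2209.03458.

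[6] G. N. Frederickson, M. S. Hecht and C. E. Kim, "Approximation algorithms for some routing problems," *17th Annual Symposium on Foundations of Computer Science*, pp. 216–227, 1976.

[7] N. Christofides, "Worst-case analysis of a new heuristic for the travelling salesman problem," Technical Report, Carnegie Mellon University, 1976.

[8] A. R. Karlin, N. Klein and S. Oveis Gharan, "A (slightly) improved approximation algorithm for metric TSP," *ACM Symposium on Theory of Computing*, 2021.

[9] M. Haimovich and A. H. G. Rinnooy Kan, "Bounds and heuristics for capacitated routing problems," *Mathematics of Operations Research*, vol. 10, pp. 527–542, 1985.

[10] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, pp. 167–186, 1994.

[11] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *Journal of Computer and System Sciences*, vol. 37, pp. 130–143, 1988.
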